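# The Cost of Continuous Centers in State Following (StaF) Kernel Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The state following (StaF) method approximates a function near a moving state by kernel functions whose centers travel with the state. The available bounds on the number of kernels choose the centers separately at each state, whereas the weight update laws need centers that are continuous functions of the state. This paper determines the worst-case cost of that continuity.

If $M$ kernels suffice at each state of a compact subset of $\mathbb R^n$, then $(n+1)M$ kernels suffice with smooth, distinct centers. The factor $n+1$ is optimal for the exponential and Gaussian kernels: on every compact set with interior, there is such a target, a polynomial, whose uniform approximation with continuous centers takes $(n+1)M-O(\sqrt M)$ kernels. A factor proportional to $n$ can remain when the tolerance is multiplied by any given constant. If the centers may depend on the past of the trajectory, the optimal factor is $2$ in every dimension.

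## 1. Introduction

A controller that relies on function approximation needs accuracy mainly near the current state. The StaF method of Rosenfeld, Kamalapurkar and Dixon [1] exploits this by keeping a few kernel centers close to the state, and it has been applied to online optimal control [2]. Its benefit is measured by the number of kernels it needs.

Two kinds of results support the method. Theorems 3.1 and 4.1 of [1] give a number $M$ such that, at each state, some $M$ nearby centers achieve a prescribed accuracy. The Gradient Chase Theorem of [1] tracks the ideal weights, provided that the centers are differentiable functions of the state. Centers chosen state by state need not fit together into such functions. How many more kernels are required when the centers must follow the state continuously?

The answer is a factor of $n+1$ in the worst case. The upper bound is a short application of dimension theory. The main contribution is the matching lower bound for the exponential kernel used in [1]. It comes from an interpolation problem with $n+1$ kinds of sparse solutions, among which a continuous transition must at some state pay for all kinds at once.

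Previous work on continuity in nonlinear approximation has mostly let the target function vary. Continuous parameter selection underlies the widths of DeVore, Howard and Micchelli [3]. Kainen, Kůrková and Vogt [4] showed that continuous near-best approximation by networks of fixed size fails in $L^p$, and Tsar'kov [5] characterized sets that admit continuous near-best selections. Kuditipudi et al. [6] connected ReLU networks by means of a spare half of the units, a device also used in Section 7, and constructed disconnected sets of minimizers. In the present problem the target is fixed, the domain of approximation moves, and the quantity sought is the number of additional terms.

Section 2 states the problem. Section 3 proves the upper bound and shows that it is exact over the class of universal kernels. Section 4 collects facts about exponential sums, and Section 5 proves the main lower bound. Section 6 treats relaxed tolerances, and Section 7 treats centers with memory.

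## 2. The Continuous StaF Problem Statement

Let $D\subset\mathbb R^n$ be nonempty and compact, and let $r>0$. The open ball of radius $r$ about $x$ is $N_r(x)$, its closure is called the *window* at $x$, and $D_r$ is the union of the windows at points of $D$. For a continuous real kernel $K$ and a continuous function $V$, set

$$E(x,c,w)=\sup_{y\in\overline{N_r(x)}}\Big|V(y)-\sum_i w_iK(y,c_i)\Big|.$$

The *pointwise number* $\mathcal M(V,\epsilon)$ is the least $M$ such that every $x\in D$ admits centers $c_1,\dots,c_M\in N_r(x)$ and weights with $E<\epsilon$. The *continuous number* $\mathcal M_c(V,\epsilon)$ is the least $M$ for which these centers can be chosen as continuous functions of $x\in D$.

When $V$ lies in the reproducing kernel Hilbert space $H$ of $K$, the error may instead be measured in the norm $\|\cdot\|_{r,x}$ of the restriction of $H$ to $N_r(x)$. In that case

$$E(x,c,w)^2=\|V\|_{r,x}^2-2\sum_i w_iV(c_i)+\sum_{i,l}w_iw_lK(c_i,c_l).\tag{1}$$

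As in [1], $\|V\|_{r,x}$ is then assumed continuous in $x\in D$. The corresponding numbers are written $\mathcal M^H$ and $\mathcal M_c^H$.

In both settings $E$ is continuous, and it is convex in $w$. Given continuous centers, weights that succeed at one state succeed nearby, so a partition of unity produces continuous weights. Only the centers can therefore cause an obstruction.

## 3. Feasibility of Continuous Centers

Let $\dim D\le n$ denote the covering dimension of $D$. Ostrand's theorem [7] implies that every open cover of $D$ is refined by a finite closed cover that splits into $\dim D+1$ families of pairwise disjoint sets.

**Theorem 3.1.** *If $M=\mathcal M(V,\epsilon)$ is finite, then $\mathcal M_c(V,\epsilon)\le(\dim D+1)M$. This bound is achieved with centers and weights that are polynomials in $x$, and with centers that are distinct at every $x\in D$. The same holds in the Hilbert space norm.*

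**Proof.** Each point of $D$ has a neighborhood on which fixed weights and centers $x+d_1,\dots,x+d_M$, with fixed offsets $d_i\in N_r(0)$, give $E<\epsilon$. Apply Ostrand's theorem to these neighborhoods, and assign successful offsets to each resulting closed set. Finitely many offsets occur, so some injective path $\gamma:[0,1]\to N_r(0)$ passes through all of them at interior parameters.

For each family and each $i\le M$, the Tietze theorem gives a continuous function $D\to(0,1)$ that equals, on each set of the family, the parameter of its $i$th offset. Sort these $T=(\dim D+1)M$ functions pointwise to obtain continuous functions $\tau_1\le\dots\le\tau_T$. At every $x$, the centers $x+\gamma(\tau_i(x))$ include a successful collection. By Section 2, they admit continuous weights with $E<\epsilon$.

By compactness, the strict inequality survives small uniform perturbations. Replacing $\tau_i$ by $\tau_i+i\eta$ for small $\eta>0$ makes the centers distinct. The Weierstrass theorem completes the proof. ∎

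These centers have the regularity required by Theorems 5.1 and 6.1 of [1]. For general kernels the bound cannot be lowered by even one kernel.

**Proposition 3.2.** *For all $D$, $r$, $M\ge2$ and $\Lambda\ge1$, there are a smooth, strictly positive definite, universal kernel, a function $V\in H$ and $\epsilon>0$ such that*

$$\mathcal M^H(V,\epsilon)\le M,\qquad \mathcal M_c^H(V,\Lambda\epsilon)\ge(\dim D+1)M.$$

**Proof.** For small $\delta>0$, cover $D$ by finitely many balls $N_\delta(x_j)$. Choose pairwise disjoint closed balls $B_{ji}\subset N_{r-\delta}(x_j)$, $1\le i\le M$, with $B_{j1}\subset N_{2\delta}(x_j+re_1)$ and $B_{j2}\subset N_{2\delta}(x_j-re_1)$. If $N_r(x)$ meets both $B_{j1}$ and $B_{j2}$, then $|x-x_j|^2<4r\delta+4\delta^2$.

In a Euclidean space of large dimension, take a unit vector $v$ and put $v_{ji}=v/M+b_{ji}$. Here $b_{j1},\dots,b_{jM}$ are the vertices of a regular simplex centered at $0$, and different $j$ use mutually orthogonal subspaces of $v^\perp$. Then $\sum_iv_{ji}=v$. A collection that omits at least one $v_{ji}$ for every $j$ does not span $v$, since its vectors $b_{ji}$ are independent. Let $\gamma>0$ be the least distance from $v$ to the span of such a collection.

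Let $\beta_{ji}\geq 0$ be smooth and positive exactly on the interior of $B_{ji}$. Set

$$\Phi=\sum_{j,i}\beta_{ji}v_{ji},\qquad K(y,c)=\Phi(y)\cdot\Phi(c)+\eta e^{y\cdot c},\qquad V=v\cdot\Phi .$$

Fix $x\in D$. On $N_r(x)$, the spaces of the two summands of $K$ intersect trivially, because functions in the first vanish on a nonempty open set and functions in the second are analytic. Their sum is therefore orthogonal. Since $v$ lies in the span of $\Phi(N_r(x))$, it follows that $\|V\|_{r,x}=1$, and (1) becomes

$$E^2=\Big|v-\sum_iw_i\Phi(c_i)\Big|^2+\eta\sum_{i,l}w_iw_le^{c_i\cdot c_l}.$$

For $x\in N_\delta(x_j)$, the centers of $B_{j1},\dots,B_{jM}$ give $E=O(\sqrt\eta)$. This is below $\epsilon=\gamma/\Lambda$ for small $\eta>0$.

Given continuous centers with $E<\gamma$, let $U_j$ be the set of $x$ for which the interior of each of $B_{j1},\dots,B_{jM}$ contains a center. The $U_j$ form an open cover of $D$ with mesh $O(\sqrt\delta)$. If $\delta$ was chosen small enough, the definition of covering dimension gives a point in $\dim D+1$ of them. At that point there are at least $(\dim D+1)M$ centers. ∎

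The kernel in this proof is designed to have few good centers. The exponential kernel offers no such freedom of design, and its lower bound requires a different argument.

## 4. Exponential Sums and Padé Pairs

A function $\phi:\mathbb R\to\mathbb R$ has *order at most $d$* if $\prod_{i=1}^d(\partial-\lambda_i)\phi=0$ for some real $\lambda_i$. The facts in the next two paragraphs are classical; see [8].

By Rolle's theorem, a nonzero function of order at most $d$ has at most $d-1$ zeros. If its order is exactly $d$, its translates span the solution space of its minimal equation, so their combinations take arbitrary values at any $d$ points. For bounded $\lambda_i$ and nondegenerate compact intervals $J,J'$,

$$\sup_{J'}|\phi^{(k)}|\le C\sup_J|\phi|,\tag{2}$$

where $C$ depends only on $d,k,J,J'$ and the bound on the $\lambda_i$. Indeed, the solutions with initial data of norm one form a compact family, and none vanishes identically on $J$.

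Let $\mathcal E_T$ be the closure, under locally uniform convergence, of the sums $\sum_{i=1}^Tw_ie^{c_i\cdot y}$ with $c_i\in D_r$. Let $X_f$ denote the span of the translates of $f$.

- **(E1)** If $f\in\mathcal E_T$, then $\dim X_f\le T$. The minors of $f(y+y')$ of size $T+1$ vanish for sums, and hence for their limits.
- **(E2)** The restrictions of $f\in\mathcal E_T$ to the lines of a given direction have order at most $T$, with common bounded $\lambda_i$. This follows by passing to a subsequence along which the $c_i$ converge.
- **(E3)** The members of $\mathcal E_T$ bounded by a given constant on a given ball form a compact set, by (2) and the Arzelà–Ascoli theorem.
- **(E4)** For a polynomial $P$, the function $P(y)e^{c\cdot y}$ is a limit of sums of $\prod_i(1+\deg_{y_i}P)$ terms with exponents tending to $c$. As in Theorem 4.1 of [1], replace $y_i$ in $P$ by $(e^{\eta y_i}-1)/\eta$.

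The next lemma adapts the argument on consecutive vanishing coefficients that determines the real Waring rank of binary monomials [9]. Write $\Pi_d$ for the real univariate polynomials of degree at most $d$.

**Lemma 4.1.** *Let $a\ge2$, and let $z_+\ne z_-$ be real. Up to scale, there is a unique nonzero functional $L$ on $\Pi_{2a-2}$ that vanishes on the multiples of $(z-z_+)^a$ and of $(z-z_-)^a$. If $0\ne g\in\Pi_{2a-3}$ has only real zeros and $L(g)=L(zg)=0$, then $(z-z_+)^a$ or $(z-z_-)^a$ divides $g$.*

**Proof.** The conditions say that $L$ annihilates each basis element $(z-z_+)^k(z-z_-)^{2a-2-k}$ with $k\ne a-1$. This gives existence and uniqueness.

Write $g=\sum_kg_k(z-z_+)^k(z-z_-)^{2a-3-k}$. Applying $L$ to $(z-z_\pm)g$ gives $g_{a-2}=g_{a-1}=0$. The polynomial $\tilde g(\zeta)=\sum_k g_k\zeta^k$ has only real zeros, by the substitution $\zeta=(z-z_+)/(z-z_-)$.

If $\deg\tilde g\le a-3$, then $(z-z_-)^a$ divides $g$. Otherwise $\tilde g^{(a-2)}$ is nonzero and has a multiple zero at $0$. By Rolle's theorem, a multiple zero of the derivative of a real-rooted polynomial is a zero of the polynomial itself. Hence $g_0=\dots=g_{a-1}=0$, and $(z-z_+)^a$ divides $g$. ∎

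**Lemma 4.2.** *Let $a\ge2$, let $\lambda_+\ne\lambda_-$ be real, and let $A$ be an arithmetic progression of $2a-1$ points. There are distinct functions $\phi_\pm(\tau)=P_\pm(\tau)e^{\lambda_\pm\tau}$, with $\deg P_\pm<a$, that agree on $A$. Every function of order at most $2a-3$ that agrees with them on $A$ equals $\phi_+$ or $\phi_-$.*

**Proof.** Existence follows from $2a-1$ homogeneous equations in $2a$ unknowns. Write $A=\{\tau_0+ih:0\le i\le2a-2\}$ and set $L(z^i)=\phi_\pm(\tau_0+ih)$. The bound on zeros gives $L\ne0$, so $L$ is the functional of Lemma 4.1 with $z_\pm=e^{h\lambda_\pm}$.

Let $\phi$ agree with $\phi_\pm$ on $A$ and satisfy $\prod_{i=1}^{2a-3}(\partial-\lambda_i)\phi=0$. Then $g(z)=\prod_i(z-e^{h\lambda_i})$ satisfies $L(g)=L(zg)=0$. By Lemma 4.1, one of $\lambda_\pm$, say $\lambda_+$, occurs at least $a$ times among the $\lambda_i$. Thus $\phi-\phi_+$ has order at most $2a-3$ and has $2a-1$ zeros, so it vanishes. ∎

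The functions $\phi_\pm$ will be called a *Padé pair*.

## 5. Sharp Bound for the Exponential Kernel

In this section $K(y,c)=\omega(y)\omega(c)e^{y\cdot c}$, with $\omega$ positive and continuous. The choice $\omega=1$ gives the exponential kernel, and $\omega(y)=e^{-|y|^2/2}$ gives the Gaussian kernel. Other Gaussian widths follow by rescaling.

**Theorem 5.1.** *Let $D\subset\mathbb R^n$ be compact with nonempty interior, let $r,\epsilon>0$, and let $M\ge1$. There is a polynomial $V$ such that*

$$\mathcal M(V,\epsilon)\le M,\qquad \mathcal M_c(V,\epsilon)\ge(n+1)M-C_n\sqrt M,$$

*where $C_n$ depends only on $n$. These inequalities hold on a nonempty open subset of $\{V\in C(D_r):\sup|V|<3\epsilon\}$.*

The proof rests on a finite interpolation problem. Each window sees data that $M$ terms can match. Among solutions with somewhat fewer than $(n+1)M$ terms, however, there are $n+1$ kinds that never all meet.

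**Proposition 5.2.** *Let $0$ be interior to $D$, and let $M$ be large in terms of $n$. There are an integer $T=(n+1)M-O_n(\sqrt M)$, an $n$-simplex $\Delta\subset D\cap N_{r/10}(0)$ with facets $\Delta_i$, disjoint finite sample sets $S\subset N_{0.9r}(0)$ and $S_i$, and real data $\psi$ on the samples, with the following properties.*

*(a) $S_i\subset N_r(x)$ for every $x\in\Delta_i$.*

*(b) For each $x\in D$, the data in the window at $x$ are matched by a locally uniform limit of $M$-term exponential sums with exponents in a compact subset of $N_r(x)$.*

*(c) Let $\mathcal C=\{f\in\mathcal E_T:f=\psi\text{ on }S\}$ and $\mathcal C_i=\{f\in\mathcal C:f=\psi\text{ on }S_i\}$. Then $\mathcal C$ is covered by $n+1$ relatively open sets $O_i$ with $O_i\cap\mathcal C_i=\emptyset$ and $\bigcap_iO_i=\emptyset$.*

**Proof.** Assume $n\ge2$ until the last step, and write $y=(u,s)\in\mathbb R^{n-1}\times\mathbb R$ and $\mathbf 1=(1,\dots,1)\in\mathbb R^{n-1}$.

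*Step 1: the simplex.* Index the facets by $\{1,\dots,n-1,+,-\}$, and define unit vectors

$$\nu_j=\Big(\tfrac35e_j,-\tfrac45\Big)\quad(1\le j<n),\qquad \nu_\pm=\Big(\pm\tfrac{4}{5\sqrt{n-1}}\mathbf 1,\tfrac35\Big).$$

They span $\mathbb R^n$. They also satisfy $\sum_j\nu_j+\mu_+\nu_++\mu_-\nu_-=0$, where $\mu_\pm=\frac23(n-1)\mp\frac38\sqrt{n-1}>0$. Hence $\Delta=\{x:x\cdot\nu_i\le\delta\text{ for all }i\}$ is a simplex.

For small $\delta>0$, it lies in $D\cap N_{r/10}(0)$, and $|x-r\nu_i|^2=r^2-2r\delta+|x|^2<r^2$ on $\Delta_i$. Fix $R\in(r,1.01r)$ and $0<\kappa<R-r$ such that $N_\kappa(R\nu_i)\subset N_r(x)$ for all $x\in\Delta_i$. Every $x\in\mathbb R^n$ has $x\cdot\nu_i\le0$ for some $i$, so every window misses some $N_\kappa(R\nu_i)$.

*Step 2: the data.* Set

$$a=\lfloor\sqrt M\rfloor,\qquad b=\lfloor M/a\rfloor-1,\qquad t=\lceil(n+1)M/b\rceil,\qquad m=M-4a-2t,$$

$$T=(2a-2)b+(n-1)(m-t)-1.$$

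Then $T=(n+1)M-O_n(\sqrt M)$. For large $M$, also $m>t$ and $T<(n+1)M\le(m+1)^2$.

For a mesh $h>0$ and $\alpha\in\mathbb Z^n$, write $[\alpha]=(0,-\frac45R)+h\alpha$. Let

$$Q=\{[\alpha]:0\le\alpha_j<m\text{ for }j<n,\ \ 0\le\alpha_n<b\}.$$

Let $s_0,\dots,s_{b-1}$ be the heights of $Q$. For $j<n$, a *$j$-line* is a line parallel to $e_j$ through a point of $Q$. Let $\ell(\tau)=(\tau\mathbf 1,\frac35R)$, which passes through $R\nu_\pm$, and let $A=\{-h,\dots,-(2a-1)h\}$.

Take $h$ so small that $Q$ and $\ell([-Mh,Mh])$ lie in $N_{0.9r}(0)$ and every $j$-line meets $N_\kappa(R\nu_j)$. Let $\phi_\pm$ be a Padé pair on $A$ with $\lambda_\pm=\frac35R\pm r/20$. The samples are as follows.

- $S=Q\cup\ell(A)$, with $\psi=0$ on $Q$ and $\psi\circ\ell=\phi_\pm$ on $A$.
- $S_j\subset N_\kappa(R\nu_j)$ has $T$ points on each $j$-line, with $\psi=0$.
- $S_\pm\subset N_\kappa(R\nu_\pm)$ consists of $t+a$ points of $\ell$, with $\psi\circ\ell=\phi_\pm$.

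Property (a) follows from Step 1.

*Step 3: proof of (b).* Suppose that the window at $x$ misses some $S_j$ with $1\le j<n$. Its samples off $\ell$ then have $u_j\in\{0,h,\dots,(m-1)h\}$ and carry zero data. The $4a+2t-1$ samples on $\ell$ have other values of $u_j$, all distinct. So $P(u_j)e^{x\cdot y}$ matches the data for some $P$ of degree less than $M$, and (E4) applies. If the window misses $\ell$, the zero function matches the data.

In the remaining case the window meets $\ell$ and every $S_j$, so it misses $S_\mp$ for some sign. Write $x=(u',s')$. Then $s'\ge\frac35R-r>-\frac25R$ and $|x-R\nu_1|<R$, which give

$$|u'-\tfrac35Re_1|<\tfrac{\sqrt{21}}5R<0.93r.$$

Hence $(\lambda_\pm e_1,s')\in N_r(x)$. Take $f=\phi_\pm(u_1)P(s)e^{s's}$, where $P$ has degree $b$, vanishes at $s_0,\dots,s_{b-1}$, and is normalized so that $f\circ\ell=\phi_\pm$. This function matches the data in the window. Since $a(b+1)\le M$, (E4) again applies.

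*Step 4: the costs of different directions add.* For $1\le j<n$, let $O_j$ be the open set of $f\in\mathcal C$ that are not identically zero on some $j$-line. For $0\le j<n$, put

$$Q_j=\{[\alpha]\in Q:\alpha_i<t\text{ for }j<i<n\},\qquad \rho_j(f)=\dim\big(X_f|_{Q_j}\big).$$

The claim is that

$$f\in O_j\quad\Longrightarrow\quad\rho_j(f)\ge\rho_{j-1}(f)+m-t.\tag{3}$$

The argument is a triangular rank bound of the kind used for cyclic codes [10]. By (E2), there is a grid point $[\alpha]$ on a $j$-line with $f([\alpha])\ne0$ and $\alpha_j\ge0$. Choose one with $\alpha_j$ minimal. Then $\alpha_j\ge m$.

Let $\beta_i=\max(0,\alpha_i-t+1)$ for $j<i<n$, and let $\beta_i=0$ otherwise, so that $0\le\beta_i\le m-t$. For $t\le k,l<m$, define

$$f_k=f\big(\cdot+h\beta+h(\alpha_j-k)e_j\big),\qquad p_l=[\alpha-\beta+(l-\alpha_j)e_j]\in Q_j.$$

By minimality of $\alpha_j$, every $f_k$ vanishes on $Q_{j-1}$. Moreover, $f_k(p_l)=f([\alpha+(l-k)e_j])$ is zero for $l<k$ and nonzero for $l=k$. The $m-t$ functions $f_k$ are therefore independent on $Q_j$, which proves (3).

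Let $G=\{f\in\mathcal C:\rho_0(f)\ge(2a-2)b\}$. This set is open, since it is defined by the nonvanishing of some minor. By (3), (E1) and the definition of $T$,

$$G\cap O_1\cap\dots\cap O_{n-1}=\emptyset.\tag{4}$$

*Step 5: the remaining solutions.* Let $f\in\mathcal C$ lie in none of $O_1,\dots,O_{n-1}$. Then $f$ vanishes on each hyperplane $s=s_k$.

To see this, suppose otherwise. By (E2), $g(\alpha)=f(h\alpha,s_k)$ is nonzero somewhere on $\mathbb Z_{\ge0}^{n-1}$. Let $\alpha$ be the lexicographically first such point. Since $f$ vanishes on all $j$-lines, at least two coordinates of $\alpha$ are at least $m$. The matrix $g(\alpha-\beta+\beta')$, indexed by $0\le\beta,\beta'\le\alpha$ coordinatewise, is triangular in the lexicographic order and has nonzero diagonal. Thus $\dim X_f\ge(m+1)^2>T$, contrary to (E1).

Next, let $d$ be the order of $f\circ\ell$. The claim is that

$$d\le t,\qquad\rho_0(f)\ge bd.\tag{5}$$

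By (E2), the function $F(\tau,s)=f(\tau\mathbf 1,s)$ has the form

$$F(\tau,s)=\sum_\lambda\sum_{k<k_\lambda}\tau^ke^{\lambda\tau}g_{\lambda k}(s),\qquad g_\lambda:=g_{\lambda,k_\lambda-1}\ne0.$$

Let $\mathcal V$ be the span of these functions $\tau^ke^{\lambda\tau}$, and let $d'=\dim\mathcal V\ge d$. Each $g_\lambda$ is a linear combination of functions $F(\tau,\cdot)$. It therefore has finite order and vanishes at $s_0,\dots,s_{b-1}$, so its order exceeds $b$. Combinations of its translates thus take arbitrary values at these heights.

The finite-dimensional space $X_F$ is closed under differentiation. For $k<k_\lambda$, applying

$$(\partial_\tau-\lambda)^{k_\lambda-1-k}\prod_{\mu\ne\lambda}(\partial_\tau-\mu)^{k_\mu}$$

to $F$ shows that $X_F$ contains a function $e^{\lambda\tau}(\tau^kg_\lambda(s)+\text{lower powers of }\tau)$. By translation in $s$ and induction on $k$, restriction to the $b$ heights maps $X_F$ onto $\mathcal V^b$.

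Members of $X_F$ are restrictions of members of $X_f$, so $bd'\le T$ and hence $d'\le t$. Evaluation at $0,h,\dots,(t-1)h$ is therefore injective on $\mathcal V$. The points $(ih\mathbf 1,s_k)$ with $0\le i<t$ lie in $Q_0$, so $\rho_0(f)\ge bd'$. This proves (5).

Two consequences follow for such $f$. If $f\in\mathcal C_\pm$, then $f\circ\ell=\phi_\pm$, because the difference has order at most $t+a$ and has $t+a$ zeros. If $f\notin G$, then $d\le2a-3$, and Lemma 4.2 gives $f\circ\ell\in\{\phi_+,\phi_-\}$.

*Step 6: proof of (c).* Choose disjoint open neighborhoods $W_\pm\subset\mathcal C$ of the disjoint closed sets $\{f\in\mathcal C:f\circ\ell=\phi_\mp\}$. Put

$$O_\pm=(G\cup W_\pm)\setminus\mathcal C_\pm.$$

Let $f$ be as in Step 5. If $f\circ\ell=\phi_\mp$, then $f\in O_\pm$. If $f\circ\ell$ is neither function, then $f\in G\setminus\mathcal C_+\subset O_+$. So the $O_i$ cover $\mathcal C$. Their intersection is empty by (4), since $O_+\cap O_-\subset G$. Finally, $O_\pm$ misses $\mathcal C_\pm$ by definition, and $O_j$ misses $\mathcal C_j$ by (E2).

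*Step 7: the case $n=1$.* Use Step 1 with $\nu_\pm=\pm1$. Take $a=M$, $T=2M-3$, and a Padé pair with $\lambda_\pm=\pm r/2$ on $S=A\subset(-r/4,r/4)$. Let $S_\pm=\{\pm R\}$, and let $\psi=\phi_\pm$ on $S\cup S_\pm$.

If the window at $x$ meets $S$ and $\pm x\ge0$, then $\lambda_\pm\in N_r(x)$ and $\phi_\pm$ matches its data. Any other window contains at most one sample. This proves (b). Lemma 4.2 gives $\mathcal C\subset\{\phi_+,\phi_-\}$, and $\phi_+-\phi_-$ has no zeros outside $A$. Hence $O_\pm=\mathcal C\cap\{\phi_\mp\}$ satisfy (c). ∎

It remains to encode the data in one target function. The topological tool is the following form of the Knaster–Kuratowski–Mazurkiewicz (KKM) theorem [11]: if $n+1$ closed sets cover an $n$-simplex and the $i$th set misses the $i$th facet, then the sets have a common point.

**Proof of Theorem 5.1.** Translation changes only $\omega$, so assume that $0$ is interior to $D$. Small $M$ are covered by enlarging $C_n$ and taking $V$ near $0$. For large $M$, apply Proposition 5.2.

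By (b) and compactness, there are finitely many functions $f_k$ and a number $\eta_0>0$ with the following property. For each $x\in D$, some $f_k$ is a limit of $M$-term sums with exponents in $N_r(x)$ and matches all data within distance $r+\eta_0$ of $x$. Scale the data and the $f_k$ so that $|\omega f_k|<1$ on $D_r$ and $|\omega\psi|<1$ at every sample.

For small $\eta>0$, choose a continuous function $V_\eta$ that vanishes outside the disjoint balls $N_\eta(p)$ about the samples, and whose range on $N_\eta(p)$ is exactly

$$[\omega(p)\psi(p)-1,\ \omega(p)\psi(p)+1].$$

On each window, the appropriate $f_k$ satisfies $|V_\eta-\omega f_k|\le1+o(1)$, uniformly as $\eta\to0$. So there are numbers $\epsilon_\eta\ge1$, tending to $1$, such that $\mathcal M(V,\epsilon_\eta)\le M$ whenever $\sup_{D_r}|V-V_\eta|<\eta$.

Suppose that, for arbitrarily small $\eta$, one such $V$ has $\mathcal M_c(V,\epsilon_\eta)\le T$. By Section 2, there is a continuous map $x\mapsto f_x\in\mathcal E_T$ with $|V-\omega f_x|<\epsilon_\eta$ on the window at $x$. For $x\in\Delta$, this gives $|\omega f_x|\le4$ on $N_{0.9r}(0)$. By (E3), these $f_x$ lie in a compact, hence equicontinuous, set independent of $\eta$.

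If $N_\eta(p)$ lies in the window, the points where $V_\eta$ attains its two extreme values force $f_x(p)=\psi(p)+o(1)$. This holds uniformly for $p\in S$ and $x\in\Delta$. By (a), it also holds uniformly for $p\in S_i$ and $x\in\Delta_i$. Thus every limit of the $f_x$ as $\eta\to0$ with $x\in\Delta$ lies in $\mathcal C$, and every such limit with $x\in\Delta_i$ lies in $\mathcal C_i$.

Let $(\theta_i)$ be a partition of unity on $\mathcal C$ subordinate to $(O_i)$, extended continuously to $\mathcal E_T$. On $\mathcal C$, it satisfies $\max_i\theta_i\ge1/(n+1)$ and $\min_i\theta_i=0$. On $\mathcal C_i$, it satisfies $\theta_i=0$. By compactness, for small $\eta$ the closed sets

$$A_i=\{x\in\Delta:\theta_i(f_x)\ge1/(2n+2)\}$$

cover $\Delta$, have no common point, and satisfy $A_i\cap\Delta_i=\emptyset$. This contradicts the KKM theorem.

Hence, for small $\eta$, every $V$ within $\eta$ of $V_\eta$ has $\mathcal M_c(V,\epsilon_\eta)>T$. This open set contains polynomials. Multiplying it by $\epsilon/\epsilon_\eta$ completes the proof. ∎

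On small state sets, the worst ratio occurs for most targets in the sense of category.

**Corollary 5.3.** *If $D$ has nonempty interior and lies in an open ball of radius $r$, then a residual set of $V\in C(D_r)$ satisfies*

$$\limsup_{\epsilon\to0}\frac{\mathcal M_c(V,\epsilon)}{\mathcal M(V,\epsilon)}=n+1.$$

**Proof.** Some open ball lies in $N_r(x)$ for every $x\in D$. By (E4), kernel sums centered in that ball are dense in $C(D_r)$. In particular, $\mathcal M$ is always finite.

Adding such a sum with $N$ terms changes $\mathcal M$ and $\mathcal M_c$ by at most $N$. Add to it the open set of Theorem 5.1, with $\epsilon$ small and $M$ large. This shows that, for each $k$, the set of targets whose ratio exceeds $n+1-1/k$ at some $\epsilon<1/k$ has dense interior. Intersect these sets over $k$ and apply Theorem 3.1. ∎

## 6. Persistence under a Loss of Accuracy

Theorem 5.1 compares the two numbers at the same tolerance. A different obstruction shows that, for the exponential kernel, no constant relaxation of the tolerance removes the linear dependence on the dimension.

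**Theorem 6.1.** *Let $K(y,c)=e^{y\cdot c}$, let $n\ge3$, let $D$ have nonempty interior, and let $\Lambda\ge1$. For all sufficiently small $r$, there are a smooth $V$ and $\epsilon>0$ such that*

$$\mathcal M(V,\epsilon)\le3,\qquad\mathcal M_c(V,\Lambda\epsilon)\ge\lfloor(n+5)/2\rfloor.$$

**Proof.** Let $k=\lfloor(n-1)/2\rfloor$. By Whitney's theorem, $\mathbb{RP}^k$ embeds smoothly in the interior of $D$. Parametrize its image by an even map $p\mapsto x(p)$ on the sphere $\mathbb S^k$. The normal bundle tensored with the tautological line bundle has rank $n-k>k$, so it has a nowhere vanishing section. Equivalently, there is a smooth unit normal field with $\xi(-p)=-\xi(p)$.

On a tubular neighborhood, put $\beta(y)=\xi(p)\cdot(y-x(p))$, where $x(p)$ is the nearest point to $y$. This function is locally smooth and is defined up to sign. Let $\chi$ be a smooth cutoff supported in the neighborhood and equal to $1$ near the image. Let $g$ be smooth, even and compactly supported, with $g(\tau)=\tau^2$ on $[-1,1]$. With $\sigma=r^{2/3}$, define

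$$V=\sigma^2\chi\,g(\beta/\sigma)-r^2/2.$$

On a window that meets the support of $\chi$, put $\zeta=\nabla\beta(x)\cdot(y-x)$. On any other window put $\zeta=0$. Taylor's theorem gives a polynomial $P$ of degree at most two with

$$V(y)=P(\zeta)+O(\sigma^2r+\sigma r^2+r^3/\sigma)=P(\zeta)e^{x\cdot(y-x)}+O(r^{7/3}),$$

uniformly for $x\in D$. The second equality uses $P(\zeta)=O(\sigma^2)$. Replacing $\zeta$ by $(e^{\eta\zeta}-1)/\eta$ produces sums of three kernels with centers tending to $x$. Thus $\mathcal M(V,\epsilon)\le3$ for $\epsilon=Cr^{7/3}$, and $\Lambda\epsilon\le r^2/2$ for small $r$.

Now let $c_1,\dots,c_{k+2}$ be continuous centers. By the Borsuk–Ulam theorem, the odd map

$$p\longmapsto\Big(\xi(p)\cdot\big(c_i(x(p))-c_{k+1}(x(p))\big)\Big)_{i=1}^k\in\mathbb R^k$$

has a zero $p$. On the line $x(p)+\tau\xi(p)$, every approximant at the state $x(p)$ then has order at most two. On that line, $V=\tau^2-r^2/2$ for $|\tau|\le r$. An error below $r^2/2$ would force the signs $+,-,+$ at $\tau=-r,0,r$, which is impossible for a function of order at most two. So at least $k+3=\lfloor(n+5)/2\rfloor$ centers are needed. ∎

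## 7. The Handoff Theorem

The general problem statement of [1] allows basis functions to vary with time as well as with the state. If the centers may depend on the past of the trajectory, the dependence on the dimension disappears, but a factor of two remains.

**Theorem 7.1 (Handoff Theorem).**

*(i) In either norm, suppose that $M$ kernels give $E<\epsilon$ at each state of $D$. Along every continuous trajectory $x:[0,\infty)\to D$, the bound $E<\epsilon$ can be maintained with $2M$ centers $c_i(t)\in N_r(x(t))$. The centers and weights are continuous in $t$ and depend only on the trajectory up to time $t$.*

*(ii) Let $K(y,c)=e^{y\cdot c}$, $D=\{\tau e_1:|\tau|\le r\}$, $M\ge2$ and $\Lambda\ge1$. There are $V\in H$ and $\epsilon>0$, with $\mathcal M(V,\epsilon)\le M$ and $\mathcal M^H(V,\epsilon)\le M$, that have the following property. Along any path in $D$ from $-re_1$ to $re_1$, at least $2M-2$ continuous centers $c_i(t)\in N_r(x(t))$ are needed to keep the supremum error below $\Lambda\epsilon$.*

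**Proof.** (i) By compactness, there is $\lambda>0$ such that each $\xi\in D$ has offsets $d(\xi)\in N_r(0)^M$ and weights $w(\xi)$ that succeed at all states within $2\lambda$ of $\xi$. Let $t_0=0$, write $\xi_k=x(t_k)$, and let $t_{k+1}$ be the first later time at which $|x(t)-\xi_k|=\lambda$. These times do not accumulate. Put $\xi_{-1}=\xi_0$.

Use two groups of $M$ kernels. At time $t_k$, one group has the offsets and weights of $\xi_{k-1}$, and the other has zero weights. Until $t_{k+1}$, let

$$\theta(t)=\max_{t_k\le t'\le t}|x(t')-\xi_k|/\lambda.$$

While $\theta$ rises from $0$ to $1/2$, move the idle offsets linearly to $d(\xi_k)$. While it rises from $1/2$ to $1$, give the groups the weights $(2-2\theta)w(\xi_{k-1})$ and $(2\theta-1)w(\xi_k)$. The state stays within $2\lambda$ of both $\xi_{k-1}$ and $\xi_k$, so convexity gives $E<\epsilon$.

(ii) Take $L$ from Lemma 4.1 with $a=M$ and $z_\pm=\pm1$. For each sign, $L$ is the restriction of a combination $L_\pm$ of derivatives of order less than $M$ at $\pm1$. For $0<\delta<r$, define $V_\pm(y)=L_\pm(z\mapsto e^{\delta zy_1})$. The functions $y_1^k/\sqrt{k!}$ are orthonormal in $H$, so

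$$\|V_+-V_-\|_H^2=\sum_{k\ge2M-1}|(L_+-L_-)(z^k)|^2\,\frac{\delta^{2k}}{k!}=O(\delta^{4M-2}).$$

The map $c\mapsto K(\cdot,c)$ is smooth into $H$. Divided differences therefore express $V_\pm$ as a limit in $H$ of $M$-term sums with centers tending to $\pm\delta e_1$. Every $N_r(x)$ with $x\in D$ contains one of these two points. So $V=V_+$ satisfies both pointwise bounds with $\epsilon=C\delta^{2M-1}$.

Suppose that $2M-3$ continuous centers keep the error below $\Lambda\epsilon$. On the $y_1$-axis, the error has order at most $3M-3$, with exponents in $[-2r,2r]$. At each time it is $O(\delta^{2M-1})$ on $[0,r]$ or on $[-r,0]$. Put $z_i(t)=c_i(t)\cdot e_1/\delta$. Applying (2) to the derivatives at $0$ gives

$$L(z^k)-\sum_iw_iz_i^k=O(\delta),\qquad0\le k\le2M-2,$$

uniformly in $t$. Let $g_t$ be $\prod_i(z-z_i(t))$, normalized in a fixed norm on $\Pi_{2M-3}$. Then $L(g_t)$ and $L(zg_t)$ are $O(\delta)$.

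The normalized real-rooted members of $\Pi_{2M-3}$ form a compact set. Its subsets $\mathcal R_\pm$ of multiples of $(z\mp1)^M$ are compact and disjoint. By Lemma 4.1 and compactness, for small $\delta$ every $g_t$ is close to $\mathcal R_+\cup\mathcal R_-$. By continuity in $t$, it is close to the same set throughout. Hurwitz's theorem then gives $g_t$ a zero near $1$ at all times, or a zero near $-1$ at all times. But all $z_i$ are negative at the start of the path and positive at its end, a contradiction. ∎

## 8. Conclusion

The number of kernels that suffices at each state can be much smaller than the number needed to follow the state. The worst-case ratio is $n+1$ when the centers are continuous functions of the state, and $2$ when they are continuous signals with memory. Both constants are sharp for the exponential kernel. In high dimensions, memory in the placement of the centers can therefore save a factor approaching $(n+1)/2$.

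Two refinements are not settled here. Theorem 5.1 leaves a gap of order $\sqrt M$ below the upper bound. It also concerns the supremum norm. In the Hilbert space norm, the factor $n+1$ has been shown to be sharp over all universal kernels, while for the exponential kernel only the lower bound $2$ has been proved.
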